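# THE SUBSPACE IDENTIFIED BY STEIN'S LEMMA UNDER MIXTURE MULTIVARIATE SKEW-ELLIPTICAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guan, Xie and Zhu (2017) extended Stein's Lemma to mixture multivariate skew-elliptical predictors and proposed conditions for the simple covariance to identify the central subspace. We give a form of the identity that needs finite means but no smoothness or boundary condition, and we study when its terms can cancel. Suppose the structural dimension is at least two and the projected components satisfy explicit non-degeneracy conditions. In dimension two, suppose also that any component with three or more latent variables is truncated at their center. Then, for arbitrary density generators, the covariances span exactly the sum of the scatter, location and skewness spaces of the components. This gives a necessary and sufficient condition for identification, which corrects the earlier one, and it counts the spurious directions when identification fails. For normal generators we obtain a finite formula for the span in every dimension, with no non-degeneracy condition. Examples show that the general theorem fails in dimension one, and fails if any of the non-degeneracy conditions is dropped.

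*Key words and phrases:* Central subspace, linearity condition, mixture multivariate skew-elliptical distributions, Stein's Lemma, sufficient dimension reduction.

## 1. Introduction

Let $Y$ be a response and $X$ a vector of $p$ predictors. Sufficient dimension reduction looks for a $p\times K$ matrix $B$ of full column rank such that

$$Y\perp\!\!\!\perp X\mid B^\tau X.\tag{1.1}$$

The smallest such $S=\mathrm{span}(B)$ is the central subspace (Cook (1998)), and its dimension is the structural dimension. Least squares and sliced inverse regression (SIR, Li (1991)) estimate it through simple covariances

$$\Sigma^{-1}E\{\psi(Y)(X-\mu_0)\},\tag{1.2}$$

where $\mu_0$ is a location vector and $\Sigma$ is positive definite. With the mean and covariance of $X$ in these roles, (1.2) lies in $S$ under the linearity condition that $E(X|B^\tau X)$ is affine. Linearity at every subspace characterizes elliptical distributions (Eaton (1986)). A regression needs linearity at only one subspace, and Eaton's theorem does not say when that holds.

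Guan, Xie and Zhu (2017), hereafter GXZ, took up this question for mixture multivariate skew-elliptical (MMSE) distributions. Their Theorem 1 extends the elliptical Stein's Lemma of Landsman and Nešlehová (2008) to this class. Their Corollary 2 and Remark 2 state, without a proof of necessity, that (1.2) lies in $S$ exactly when the scatter matrices are proportional and the skewness directions belong to $S$. Stein identities for a single skewed component appear in Adcock (2007) and Adcock, Landsman and Shushi (2021), and Chen, Shi, Zhu and Zhu (2018) extended the approach of GXZ to principal Hessian directions. Other work modifies the estimator. Li and Dong (2009) model $E(X|B^\tau X)$ nonlinearly, Luo and Guo (2023) adjust inverse regression for mixtures whose components each satisfy linearity, and Tian (2026) uses an estimated score. To our knowledge, none of this work determines the space that the simple covariances span.

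The difficulty is cancellation. Stein's identity expresses a covariance as a sum of terms from the components. A necessary condition has to exclude the possibility that unwanted terms cancel, and the density generators are arbitrary functions that could be chosen to make them do so.

Our main result, Theorem 2, excludes this for $K\ge2$ and all generators, under conditions (C1)–(C4) of Section 2. The covariances then span exactly

$$\sum_{j=1}^m\big\{\Sigma_jS+\mathrm{span}(\mu_j-\mu_0)+\mathrm{span}(\Sigma_jC_j)\big\},\tag{1.3}$$

where $\mu_j,\Sigma_j,C_j$ are the location, scatter and skewness parameters. The resulting criterion differs from that of GXZ: the locations matter, and the scatter matrices need not be proportional. For normal generators, Theorem 3 determines the span for all parameter values and all $K\ge1$.

Section 2 defines the distributions and the conditions. Section 3 states the identity and the results on its span. Section 4 gives examples, Section 5 lists what remains open, and the Appendix contains the proofs.

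## 2. Mixture Multivariate Skew-elliptical Distributions

We use the selection representation of the class (Branco and Dey (2001); Arellano-Valle and Genton (2010)).

**Definition 1** (MMSE distribution). For $j=1,\dots,m$, let the *parent* $(Z_j,W_j)\in R^p\times R^{q_j}$ have an elliptical density with generator $g_j^{(p+q_j)}$, location $(\mu_j,\nu_j)$ and scatter matrix

$$\begin{pmatrix}\Sigma_j&\Delta_j\\ \Delta_j^\tau&\Gamma_j\end{pmatrix},\qquad \Delta_j=\Sigma_jC_j,\qquad \Gamma_j=D_j+C_j^\tau\Sigma_jC_j,$$

where $\Sigma_j$ and $D_j$ are positive definite. Assume that each parent has a finite mean and that $\pi_j=P(W_j>0)>0$, the inequality being coordinatewise. The vector $X$ is MMSE if its law is the mixture, with weights $w_j>0$, of the laws of $Z_j$ given $W_j>0$.

The value $q_j=0$ gives an elliptical component, and the usual skew-normal and skew-$t$ laws have $q_j=1$ and $\nu_j=0$. We use two standard facts (Fang, Kotz and Ng (1990), Chapter 2). Affine images of an elliptical vector are elliptical. Its conditional means are given by the normal-theory formulas, with scatter in place of covariance.

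**Definition 2** (Faces and contour types). A *face* is a pair $(j,I)$ with $I\subseteq\{1,\dots,q_j\}$. The location and scatter of $Z_j$ given $W_{j,I}=0$ are

$$\mu_{j,I}=\mu_j-\Delta_{j,I}\Gamma_{j,II}^{-1}\nu_{j,I},\qquad \Sigma_{j,I}=\Sigma_j-\Delta_{j,I}\Gamma_{j,II}^{-1}\Delta_{j,I}^\tau .$$

The *contour type* of the face is the pair $(B^\tau\mu_{j,I},B^\tau\Sigma_{j,I}B)$, with the matrix taken up to a positive factor. The face with $I=\{1,\dots,q_j\}$ is the *corner* of component $j$.

Put $\Lambda_j=\Delta_j\Gamma_j^{-1}$. The corner has location $\xi_j=\mu_j-\Lambda_j\nu_j$ and scatter $\Psi_j=\Sigma_j-\Lambda_j\Gamma_j\Lambda_j^\tau$. Our conditions on component $j$ are as follows.

**(C1)** No other face, of any component, has the contour type of the corner of component $j$.

**(C2)** The columns of $B^\tau\Lambda_j$ are nonzero and pairwise non-parallel.

**(C3)** The generator $g_j^{(p+q_j)}$ is not almost everywhere zero on $(\nu_j^\tau\Gamma_j^{-1}\nu_j,\infty)$.

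**(C4)** Either $K\ge3$, or $K=2$ and at least one of $q_j\le2$ and $\nu_j=0$ holds.

**Remark 1.** Condition (C3) is automatic if $\nu_j=0$ or the parent has unbounded support. Conditions (C1) and (C2) involve only the finite-dimensional parameters. If they hold for $B=I_p$, then they hold for almost every subspace of each dimension $K\ge2$. For a single component with $q=1$ and $K\geq 2$, they reduce to $B^\tau\Sigma_1 C_1\ne0$.

## 3. Generalized Stein's Lemma and Its Span

### 3.1. The identity

Let $U=B^\tau X$, and let $Q_j(u,y)$ be the Mahalanobis form of $(B^\tau Z_j,W_j)$. Write $w_j/\pi_j$ times the density of this vector as $g_j\{Q_j(u,y)\}$, and put $G_j(r)=\frac12\int_r^\infty g_j$. We write $\int_I$ for integration in $y$ over the set where $y_l=0$ for $l\in I$ and $y_l>0$ for $l\notin I$. Define

$$f_j(u)=\int_\emptyset g_j(Q_j),\qquad f_{jl}(u)=\int_{\{l\}}G_j(Q_j),\qquad A_j=\Sigma_jB(B^\tau\Sigma_jB)^{-1}.$$

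The density of $U$ is $\sum_jf_j$. Let $\delta_{jl}$ be the $l$th column of $\Delta_j$.

**Theorem 1** (Stein's Lemma for MMSE). *Let $X$ be MMSE, let (1.1) hold, and suppose $E\{|\psi(Y)|(1+\|X\|)\}<\infty$. With $h(U)=E\{\psi(Y)|X\}$, we have $E\{\psi(Y)(X-\mu_0)\}=\int h(u)T(u)\,du$, where*

$$T(u)=\sum_{j=1}^m\Big[\{\mu_j-\mu_0+A_j(u-B^\tau\mu_j)\}f_j(u)+(I_p-A_jB^\tau)\sum_{l=1}^{q_j}\delta_{jl}f_{jl}(u)\Big].\tag{3.1}$$

The proof is the integration by parts that Tallis (1961) used for truncated normal means. When all $q_j=0$, it gives formula (10) of Luo and Guo (2023). The derivative never falls on $h$, so the differentiability and boundary conditions of GXZ are not needed.

**Remark 2.** The identity of GXZ has no counterpart of $\sum_j(\mu_j-\mu_0)\int hf_j$, because their proof takes the mean of $h(U)$ to be the same in every component. The term cannot be omitted. Let $X\sim\frac12N(e,I_2)+\frac12N(-e,I_2)$ with $e=(1,1)^\tau$, and let $Y=X_1$. Their formula (3.10) gives $E(YX_2)=0$, whereas $E(YX_2)=1$.

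### 3.2. The span for arbitrary generators

Define

$$\mathcal R=\mathrm{span}\big\{E[h(U)(X-\mu_0)]:h\text{ bounded and measurable}\big\}.$$

This is the smallest space containing $E\{\psi(Y)(X-\mu_0)\}$ for all bounded $\psi$ and all responses that satisfy (1.1). A single regression with central subspace $S$, such as $Y=U$, already produces all of it. We have

$$v\perp\mathcal R\iff E\{v^\tau(X-\mu_0)|U\}=0\iff v^\tau T=0\ \text{ a.e.}\tag{3.2}$$

Let $\mathcal V_j=\Sigma_jS+\mathrm{span}(\mu_j-\mu_0)+\mathrm{span}(\Sigma_jC_j)$.

**Theorem 2.** *Let $X$ be MMSE with arbitrary generators. Then $\mathcal R\subseteq\sum_j\mathcal V_j$. If component $j$ satisfies (C1)–(C4), then $\mathcal V_j\subseteq\mathcal R$. If every component satisfies them, then $\mathcal R$ equals (1.3).*

Thus the bias caused by a component that satisfies the conditions cannot be repaired by any choice of weights or of generators for the other components.

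**Corollary 1.** *Suppose every component satisfies (C1)–(C4). Then (1.2) lies in $S$ for all bounded $\psi$ and all responses satisfying (1.1) if and only if*

$$\Sigma_jS=\Sigma S,\qquad \mu_j-\mu_0\in\Sigma S,\qquad \mathrm{span}(C_j)\subseteq S\qquad(j=1,\dots,m).\tag{3.3}$$

*The linearity condition holds if and only if (3.3) holds with $(\mu_0,\Sigma)=(\mu_1,\Sigma_1)$. In both statements, sufficiency does not need (C1)–(C4).*

**Remark 3.** In the setting of Corollary 1, the covariances span $\dim(\sum_j\mathcal V_j)-K$ more dimensions than $S$ has. When (3.3) fails, the bounded functions $h$ for which (1.2) still lies in $S$ form a proper closed subspace of $L^\infty$. Failure is therefore typical.

Second-order methods such as sliced average variance estimation (Cook and Weisberg (1991)) also require $\mathrm{Var}(X|U)$ to be constant. For an elliptical vector this forces normality (Kelker (1970)). Our method gives the corresponding result for mixtures.

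**Corollary 2.** *Let $2\le K<p$. Suppose every component has $\nu_j=0$, satisfies (C1) and (C2), and has a parent with finite second moments. Scale each scatter matrix to be the covariance matrix of its parent. Then the linearity and constant variance conditions both hold if and only if*

1. *(3.3) holds with $(\mu_0,\Sigma)=(\mu_1,\Sigma_1)$;*
2. *every parent is normal;*
3. *for each $v\perp\Sigma_1S$, the number $v^\tau\Sigma_jv$ does not depend on $j$.*

### 3.3. The span for normal generators

Now let all parents be normal, with scatter equal to covariance. Let $n_{j,I}$ be the density of $N_K(B^\tau\mu_{j,I},B^\tau\Sigma_{j,I}B)$, and put

$$P_{j,I}(u)=P(W_{jl}>0\text{ for all }l\notin I\mid B^\tau Z_j=u,\ W_{j,I}=0).$$

Since $G_j=g_j$, formula (3.1) becomes $T=\sum_j\sum_{|I|\le1}e_{j,I}\,n_{j,I}\,P_{j,I}$, where

$$e_{j,\emptyset}(u)=\frac{w_j}{\pi_j}\{\mu_j-\mu_0+A_j(u-B^\tau\mu_j)\},\qquad e_{j,\{l\}}(u)=\frac{w_j}{\pi_j}\,d_{jl}\,(I_p-A_jB^\tau)\delta_{jl},$$

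and $d_{jl}$ is the density of $W_{jl}$ at zero.

A *letter* is a nonconstant affine function on $R^K$ whose first nonzero slope coefficient is positive. A *word* is a finite sequence of letters. For $l\notin I$, let $\ell_{j,I,l}(u)$ be the conditional mean of $W_{jl}$ divided by its conditional standard deviation, given $B^\tau Z_j=u$ and $W_{j,I}=0$. Define numbers $\rho_{j,I}(\omega)$, indexed by words, by the recursion

$$\rho_{j,I}(\text{empty word})=P_{j,I}(0),\qquad \rho_{j,I}(\ell\omega)=\sum_{\epsilon=\pm1}\ \sum_{l\notin I:\ \ell_{j,I,l}=\epsilon\ell}\epsilon\,\rho_{j,I\cup\{l\}}(\omega).$$

Only finitely many of these numbers are nonzero.

**Theorem 3.** *Let $X$ be MMSE with normal parents, and let $K\ge1$. Then $\mathcal R$ is spanned by the intercept and slope vectors of the affine functions*

$$H_{n,\omega}(u)=\sum_{(j,I):\ |I|\le1,\ n_{j,I}=n}\rho_{j,I}(\omega)\,e_{j,I}(u),\tag{3.4}$$

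*where $n$ ranges over the distinct densities and $\omega$ over words. Hence (1.2) always lies in $S$ if and only if these finitely many vectors lie in $\Sigma S$. If the densities $n_{j,I}$ with $|I|\le1$ are all distinct, then $\mathcal R$ equals (1.3) and the conclusions of Corollary 1 hold.*

## 4. Examples

Write $\mathbf e_1,\dots,\mathbf e_p$ for the coordinate vectors, and $\phi,\Phi$ for the standard normal density and distribution function.

**Example 1** (A design from GXZ). Simulation Case (2.5) of GXZ has $K=2$ and three normal components with identity covariance. Their projected means are $(12,6)$, $(6,6)$ and $(6,12)$, so (C1)–(C4) hold. The first and third means belong to $S$ and the second does not. With $\mu_0=E(X)$, Theorem 2 gives $\mathcal R=S+\mathrm{span}(\mu_2)$. There is exactly one spurious direction, although the scatter matrices are equal and there is no skewness.

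**Example 2** (Theorem 2 fails for $K=1$). Let $f_0(u)=e^{-1/2}\phi(u)\cosh u$, the density of $\frac12N(1,1)+\frac12N(-1,1)$. It decreases on $(0,\infty)$, because $\tanh r\le r$. Therefore $-f_0'(\|x\|)/(2\pi\|x\|)$ is a spherical density on $R^3$, and polar coordinates show that its one-dimensional marginal is $f_0$.

Center this density at $-\mathbf e_2$ and give it weight $1/2$. Add the components $N(\mathbf e_2\pm\mathbf e_1,I_3)$, each with weight $1/4$. Take $S=\mathrm{span}(\mathbf e_1)$ and $\mu_0=0$. The projected centers are distinct, so (C1)–(C3) hold. Yet $E(X_2|X_1)=E(X_3|X_1)=0$. Thus $\mathcal R=S$, while (1.3) is $\mathrm{span}(\mathbf e_1,\mathbf e_2)$.

**Example 3** (None of (C1)–(C3) can be dropped). Let $p\ge3$, $S=\mathrm{span}(\mathbf e_1,\dots,\mathbf e_{p-1})$ and $\mu_0=0$. Each distribution below is symmetric in $x_p$, so $\mathcal R=S$, whereas (1.3) is $R^p$.

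(a) The mixture $\frac12N(\mathbf e_p,I_p)+\frac12N(-\mathbf e_p,I_p)$ violates only (C1).

(b) The density $4\Phi(x_1+x_p)\Phi(x_1-x_p)\prod_k\phi(x_k)$ has $m=1$ and $q=2$, and violates only (C2).

(c) Take a bounded parent with $q=1$, $\mu=0$, $\Sigma=I_p$ and $C=\mathbf e_1+\mathbf e_p$, and with $\nu$ so large that $W>0$ almost surely. This violates only (C3).

## 5. Concluding Remarks

Under (C1)–(C4), the space spanned by the simple covariances does not depend on the generators, except through the choice of $\mu_0$. Outside these conditions it can, as Example 2 shows. Theorem 3 covers all such cases for normal generators, but we have no classification of them for other generators. We also do not know whether (C4) can be weakened to $K\ge2$. The unresolved case is a component with $K=2$, $q_j\ge3$ and $\nu_j\ne0$. All results concern the population, and estimation is not considered.

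## Appendix: Proofs of Theorems and Corollaries

**Proof of Theorem 1.** By (1.1), $E\{\psi(Y)(X-\mu_0)\}=E\{h(U)E(X-\mu_0|U)\}$. It suffices to show that $T$ is $E(X-\mu_0|U=u)$ times the density of $U$.

Fix a component and drop its index. Let $\eta(u)$ and $\Omega$ be the location and scatter of $W$ given $B^\tau Z=u$. Then

$$E(Z|B^\tau Z=u,W=y)=\mu+A(u-B^\tau\mu)+(I_p-AB^\tau)\Delta\,\Omega^{-1}\{y-\eta(u)\}.$$

Also $\Omega^{-1}\{y-\eta(u)\}g(Q)=\frac12(\nabla_yQ)g(Q)=-\nabla_yG(Q)$. The means are finite, so for almost every $u$ we may integrate over $y>0$ by Fubini's theorem. The function $G$ vanishes at infinity, so $-\int_\emptyset\partial_{y_l}G(Q)=\int_{\{l\}}G(Q)$. Summing over the components gives (3.1). $\square$

The next lemma is the main step. Its proof removes all faces but one with differential operators. This idea comes from the Darmois–Skitovich argument (Kagan, Linnik and Rao (1973)), with rotations in place of translations. A formal Laplace expansion at the remaining corner then shows that no information has been lost.

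**Lemma A.1.** *For $j=1,\dots,m$, let $Q_j$ be a Mahalanobis form and $L_j$ a real affine function on $R^2\times R^{q_j}$. Let $g_j$ be a real function, not necessarily positive, with $(1+|L_j|)g_j(Q_j)$ integrable. Put $N_j(u)=\int_\emptyset L_j\,g_j(Q_j)$, and suppose $\sum_jN_j=0$ almost everywhere.*

*Write $q=q_1$ and $z=u_1+\mathrm iu_2$. Suppose component 1 satisfies (C1) and*

$$Q_1=|z-\beta y|^2+(y-\nu)^\tau\Gamma^{-1}(y-\nu),\qquad \beta y=\sum_{l=1}^q\beta_ly_l,\quad \beta_l\in\mathbb C\setminus\{0\}.$$

*Suppose finally that $g_1$ is not almost everywhere zero on $(r_0,\infty)$, where $r_0=\nu^\tau\Gamma^{-1}\nu$. Then:*

*(a) $L_1(u,y)=c^\tau y$ for some $c\in R^q$;*

*(b) $\sum_lc_l/\beta_l=0$;*

*(c) $c=0$ if $\nu=0$ and the $\beta_l$ are pairwise linearly independent over $R$.*

**Proof.** *Step 1: Elimination.* First let the $g_j$ be arbitrary smooth functions with compact support. Let $g_{j,n}$ be the $n$th derivative for $n\ge0$, and let $g_{j,-1}(r)=-\int_r^\infty g_j$. Put

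$$F_{j,I,n}(u)=\int_Ig_{j,n}(Q_j),\qquad Q_{j,I}(u)=\min_{y:\,y_I=0}Q_j(u,y).$$

The level curves of $Q_{j,I}$ are the ellipses described by the contour type of $(j,I)$.

On $\{y_I=0\}$, any affine $L(u,y)$ can be written as $L^I(u)+\sum_{l\notin I}k_l\,\partial_{y_l}Q_j$. Here the $k_l$ are constants and $L^I$ is the value of $L$ at the minimizing $y$. Integration by parts gives, for $n\ge0$,

$$\int_IL\,g_{j,n}(Q_j)=L^IF_{j,I,n}-\sum_{l\notin I}k_lF_{j,I\cup\{l\},n-1}.\tag{A.1}$$

Taking $L=\partial_{u_a}Q_j$ gives, for $n\ge-1$ and suitable constants $k_{al}$,

$$\partial_{u_a}F_{j,I,n}=(\partial_{u_a}Q_{j,I})F_{j,I,n+1}-\sum_{l\notin I}k_{al}F_{j,I\cup\{l\},n}.\tag{A.2}$$

By (A.1), $N_j$ is a combination of the $F_{j,I,n}$ with polynomial coefficients. By (A.2), a differential operator with polynomial coefficients turns terms of face $(j,I)$ into terms of faces $(j,I')$ with $I'\supseteq I$.

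Let $V_{j,I}$ be the real affine vector field that equals the angular derivative in affine coordinates where the level curves of $Q_{j,I}$ are circles. Since $V_{j,I}Q_{j,I}=0$, every polynomial $P$ satisfies

$$V_{j,I}(PF_{j,I,n})=(V_{j,I}P)F_{j,I,n}+\text{terms of faces }(j,I')\text{ with }I'\supsetneq I.$$

Moreover, $\prod_{k=-d}^d(V_{j,I}-\mathrm ik)$ annihilates all polynomials of degree at most $d$.

Go through all faces except the corner of component 1, in order of increasing $|I|$. At each face, apply this product with $d$ large enough to remove that face's terms. The ordering ensures that removed terms do not return. The composite operator $\Pi$ satisfies

$$\Pi N_j=0\quad(j\ne1),\qquad \Pi N_1=\sum_{n\ge-1}p_n(u)\,g_{1,n}(r_0+|z|^2).\tag{A.3}$$

The sum is finite. The operator $\Pi$ and the polynomials $p_n$ do not depend on the $g_j$, and only (A.1) and (A.2) were used to obtain them.

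Now consider the norm $\int(1+|L_j|)|g(Q_j)|\,du\,dy$. It is a weighted $L^1$ norm on $(0,\infty)$, whose weight is locally bounded and at least a positive multiple of $r^{q_j/2}$. Smooth compactly supported functions are dense for this norm. Convergence in it makes $N_j$ converge in $L^1(R^2)$, and makes each $g_{j,n}$ converge as a distribution on $(0,\infty)$. Hence (A.3) holds for the given $g_j$, in the sense of distributions on $\{z\ne0\}$.

Put $t=|z|^2$. Using $\bar z=t/z$, write $p_n=\sum_kp_{nk}(t)z^k$ with polynomials $p_{nk}$. Since $\sum_jN_j=0$, taking Fourier coefficients in $\arg z$ gives

$$\sum_np_{nk}(t)\,g_{1,n}(r_0+t)=0\quad\text{on }(0,\infty),\text{ for every }k.\tag{A.4}$$

*Step 2: A formal solution of the same recursions.* Let $\mathcal A$ be the ring of formal series $\sum_{k\le k_0}a_kz^k$ with $a_k\in\mathbb C[t,s,s^{-1}]$. Differential operators in $u$ with polynomial coefficients act on $e^{st}\mathcal A$ by the rules $\bar z=t/z$ and

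$$\partial_{\bar z}\{z^kf(t)\}=z^{k+1}f'(t),\qquad \partial_z\{z^kf(t)\}=z^{k-1}\{kf(t)+tf'(t)\}.\tag{A.5}$$

Let $\bar\beta y=\sum_l\bar\beta_ly_l$ and $R(y)=y^\tau\Gamma^{-1}y-2\nu^\tau\Gamma^{-1}y$. Then

$$e^{s(Q_1-r_0)}=e^{st}\,e^{-sz\bar\beta y}\exp\big[s\{(\beta y)(\bar\beta y)+R(y)-(t/z)\beta y\}\big].\tag{A.6}$$

Expand the last factor in powers of $y$. Its coefficients contain no positive power of $z$. Define formal integrals term by term through

$$\int_I^*y^\alpha e^{-sz\bar\beta y}=\prod_{l\notin I}\alpha_l!\,(sz\bar\beta_l)^{-\alpha_l-1}\quad\text{if }\alpha_l=0\text{ for all }l\in I,$$

and let the integral be zero otherwise. Applied to (A.6) times a polynomial in $(u,y)$, this gives an element of $e^{st}\mathcal A$, since only finitely many $\alpha$ contribute to each power of $z$.

Formal integration commutes with differentiation in $u$, and $\int_I^*\partial_{y_l}f=-\int_{I\cup\{l\}}^*f$ for $l\notin I$. Indeed, on each monomial these statements follow from rational identities in the rates $sz\bar\beta_l$, and the identities hold for ordinary integrals when the rates are positive.

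It follows that (A.1) and (A.2) remain true when $\int_I$ is replaced by $\int_I^*$ and $g_{1,n}(Q_1)$ by $s^ne^{s(Q_1-r_0)}$. At the corner the formal integral equals $s^ne^{st}$. The computation that gave (A.3) therefore gives

$$\Pi N^*=e^{st}\sum_np_n(u)s^n,\qquad\text{where }N^*=\int_\emptyset^*L_1e^{s(Q_1-r_0)}.\tag{A.7}$$

*Step 3: Undoing the elimination.* Let $M$ be the space of complex distributions on $(0,\infty)$ modulo polynomials. The derivative $\partial=d/dt$ is bijective on $M$. Let $\gamma\in M$ be the class of $g_1(r_0+t)$. This function is integrable at infinity and not almost everywhere zero, so $\gamma\ne0$.

Let $\mathcal M$ be the space of formal series $\sum_{k\le k_0}z^kf_k$ with $f_k\in M$, on which differential operators act by (A.5). The termwise map

$$e^{st}t^as^nz^k\longmapsto z^k\,t^a\partial^n\gamma$$

from $e^{st}\mathcal A$ to $\mathcal M$ commutes with these operators. Let $\mathcal N$ be the image of $N^*$. By (A.4) and (A.7), $\Pi\mathcal N=0$.

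We show that every factor $V-\mathrm ik$ of $\Pi$ is injective on $\mathcal M$. As $V$ is real and affine,

$$V=(\kappa_2z+\kappa_1+\kappa_0\bar z)\partial_{\bar z}+(\bar\kappa_2\bar z+\bar\kappa_1+\bar\kappa_0z)\partial_z.$$

If $\kappa_1=\kappa_2=0$, the closed orbits of $V$ are circles about the origin. That is the contour type of the corner of component 1, which (C1) excludes.

By (A.5), the $\kappa_2z\partial_{\bar z}$ term raises the power of $z$ by two, the $\kappa_1\partial_{\bar z}$ term raises it by one, and no other term raises it. Take a series with leading coefficient $f\ne0$. Its image has leading coefficient $\kappa_2\partial f$ if $\kappa_2\neq0$, and $\kappa_1\partial f$ otherwise. This is nonzero, which proves injectivity. Hence $\mathcal N=0$.

*Step 4: Reading off the coefficients.* Write $L_1=a_1z+\bar a_1\bar z+a_0+c^\tau y$, and let $O(z^k)$ denote terms of degree at most $k$ in $z$. From (A.6),

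$$e^{-st}N^*=(sz)^{-q}\Big(\prod_l\bar\beta_l\Big)^{-1}\{a_1z+O(1)\}.$$

Since $\mathcal N=0$ and $\partial^{-q}\gamma\ne0$, we get $a_1=0$. The expression in braces is then $a_0+O(z^{-1})$, so $a_0=0$. This proves (a). The expression in braces is now $(sz)^{-1}\sum_lc_l/\bar\beta_l+O(z^{-2})$, and (b) follows by conjugation.

For (c), let $\nu=0$, so that $r_0=0$. Give $z$ and $y$ weight $1$, give $t$ weight $2$, and give $s$ weight $-2$. Then $e^{-st}N^*$ is homogeneous of weight $q+1$. The coefficient of each $z^k$ therefore has the form $\sum_ab_at^as^{a-d}$, with constants $b_a$ and an integer $d>0$ that depends on $k$.

Suppose such a coefficient is nonzero. As $\mathcal N=0$, a $d$-fold antiderivative $f$ of $g_1$ solves a nontrivial Euler equation $\sum_ab_at^af^{(a)}=\text{polynomial}$ on $(0,\infty)$. Hence $f$, and so $g_1$, is a finite combination of functions $t^\lambda(\log t)^b$ with $\lambda\in\mathbb C$. No nonzero such combination is integrable against $t^{q/2}dt$ on $(0,\infty)$. This contradiction shows that $N^*=0$.

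Each quadratic factor in $y$ taken from the last exponent of (A.6) lowers the final power of $s$ by one, and each linear factor leaves it unchanged. The terms of $e^{-st}N^*$ with the highest power of $s$ thus come from the linear part alone. By the binomial series, they sum to

$$s^{-q-1}\Big(\prod_l\theta_l\Big)^{-1}\sum_l\frac{c_l}{\theta_l},\qquad \theta_l=\bar\beta_lz+\beta_l\bar z.$$

Therefore $\sum_lc_l\prod_{l'\ne l}\theta_{l'}=0$ on $R^2$. The lines $\theta_l=0$ are distinct. Evaluating at a nonzero point of each gives $c=0$. $\square$

**Proof of Theorem 2.** By (3.1), $T(u)\in\sum_j\mathcal V_j$, which gives the first inclusion.

Suppose component 1 satisfies (C1)–(C4), and drop its index from the parameters. Let $\lambda_l$ be the columns of $\Lambda$. Since $\mathrm{span}(\Lambda)=\mathrm{span}(\Sigma C)$,

$$\mathcal V_1=\Psi S+\mathrm{span}(\xi-\mu_0)+\mathrm{span}(\Lambda).$$

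Take $v\perp\mathcal R$. We must show that $v\perp\mathcal V_1$.

Call a $\Psi$-orthonormal pair $B_2=(b_1,b_2)$ in $S$ *admissible* if (C1) holds with $B_2$ in place of $B$ and every $B_2^\tau\lambda_l$ is nonzero. Distinct projected centers remain distinct on some plane of $S$, and non-proportional quadratic forms remain non-proportional on some plane. Each requirement therefore excludes only a proper algebraic set of pairs in $S\times S$. By Gram–Schmidt orthonormalization, admissible pairs are dense among all $\Psi$-orthonormal pairs in $S$.

Fix an admissible pair and use the coordinate $u=B_2^\tau(x-\xi)$. Form $Q_j$ and $g_j$ as in Section 3.1 for this projection, and put

$$L_j(u,y)=E\{v^\tau(Z_j-\mu_0)\mid B_2^\tau(Z_j-\xi)=u,\ W_j=y\}.$$

By (3.2), $E\{v^\tau(X-\mu_0)|B_2^\tau X\}=0$, which says that $\sum_jN_j=0$. The integrability required in Lemma A.1 follows from the finite means.

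The vector $Z_1-\xi-\Lambda W_1$ has location zero, scatter $\Psi$ and zero cross-scatter with $W_1$. Hence $Q_1$ has the form in the lemma, with $\beta_l=(b_1+\mathrm ib_2)^\tau\lambda_l$, and

$$L_1(u,y)=v^\tau(\xi-\mu_0)+v^\tau\Lambda y+v^\tau\Psi B_2(u-B_2^\tau\Lambda y).$$

The function $g_1(r)$ is proportional to $\int_{R^{p-2}}g_1^{(p+q)}(r+\|x\|^2)\,dx$. By (C3), it is not almost everywhere zero beyond $r_0$.

Part (a) of the lemma gives $v^\tau(\xi-\mu_0)=0$ and $v^\tau\Psi B_2=0$. By density, $v\perp\Psi S$. Also $c=\Lambda^\tau v$, which does not depend on the pair. Part (b) and continuity give

$$\sum_lc_l\prod_{l'\ne l}(b_1+\mathrm ib_2)^\tau\lambda_{l'}=0\tag{A.8}$$

for every $\Psi$-orthonormal pair in $S$. It remains to prove that $c=0$.

Let $K\ge3$ and fix $l$. The space $S\cap\lambda_l^\perp$ has dimension at least two. By (C2), no other $\lambda_{l'}$ is orthogonal to all of it. Choose the pair in this space, with $b_1^\tau\lambda_{l'}\ne0$ for all $l'\ne l$. Only the $l$th term of (A.8) survives, so $c_l=0$.

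Let $K=2$. By (C2), the $\beta_l$ are nonzero and pairwise independent over $R$. If $q=1$, then (A.8) reads $c_1=0$. If $q=2$, it reads $c_1\beta_2+c_2\beta_1=0$, so $c=0$. If $\nu=0$, part (c) applies. There is nothing to prove if $q=0$. $\square$

**Proof of Corollary 1.** The first property says that $\mathcal R\subseteq\Sigma S$. Condition (3.3) is equivalent to $\mathcal V_j\subseteq\Sigma S$ for all $j$, because $\Sigma_jS$ has dimension $K$. Theorem 2 gives the first statement.

Suppose $E(X|U)=\alpha+AU$. With $\mu_0=\alpha$, we have $\mathcal R\subseteq\mathrm{span}(A)$, which has dimension at most $K$. Theorem 2 then gives $\mathcal V_j=\Sigma_1S$ for all $j$, and (3.3) follows with $(\mu_1,\Sigma_1)$.

Conversely, suppose (3.3) holds with $(\mu_1,\Sigma_1)$. Each $A_j$ has columns in $\Sigma_1S$ and satisfies $B^\tau A_j=I_K$, so $A_j=A_1$. The matrix $I_p-A_1B^\tau$ annihilates $\Sigma_1S$. Thus (3.1) gives $E(X-\mu_1|U)=A_1(U-B^\tau\mu_1)$. $\square$

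**Proof of Corollary 2.** Since $\nu_j=0$ and $K\geq 2$, conditions (C3) and (C4) hold. By Corollary 1, linearity is equivalent to statement 1, which we now assume.

The linear functionals of $X-E(X|U)$ are the variables $v^\tau(X-\mu_1)$ with $v\perp\Sigma_1S$. For such $v$, we have $v^\tau\mu_j=v^\tau\mu_1$, and $v^\tau Z_j$ is uncorrelated with $(B^\tau Z_j,W_j)$. Under statements 2 and 3, the conditional law of $v^\tau(X-\mu_1)$ given $U$ is therefore a fixed normal law. This proves sufficiency.

For necessity, fix a nonzero $v\perp\Sigma_1S$. Put $\sigma_j^2=v^\tau\Sigma_jv$, and let $\kappa>0$ be the constant value of $E[\{v^\tau(X-\mu_1)\}^2|U]$. Project on a plane of $S$ that is admissible for every component.

Let $g_+$ be the generator obtained by adjoining $v^\tau Z_j/\sigma_j$ to the projected parent, scaled so that $g_j(r)=\int g_+(r+x^2)\,dx$. Integration by parts gives $\int x^2g_+(r+x^2)\,dx=G_j(r)$. Consequently,

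$$\sum_j\int_\emptyset(\sigma_j^2G_j-\kappa g_j)(Q_j)=0\quad\text{almost everywhere}.$$

Apply Lemma A.1 with $L_j=1$ to each component in turn. Conclusion (a) is false for this $L_j$, so $\sigma_j^2G_j=\kappa g_j=-2\kappa G_j'$ almost everywhere on $(0,\infty)$. Thus $g_j(r)$ is proportional to $\exp\{-\sigma_j^2r/(2\kappa)\}$.

An elliptical vector with a normal marginal is normal, which gives statement 2. Since scatter equals covariance, $\sigma_j^2=\kappa$, which gives statement 3. $\square$

Theorem 3 rests on an independence property of iterated integrals (Chen (1977)). The argument below adapts that of Deneufchâtel, Duchamp, Hoang Ngoc Minh and Solomon (2011).

**Lemma A.2.** *Take finitely many nonconstant affine functions $\ell$ of $x\in R$, no two equal up to sign. For words in them, define $J_\emptyset=1$ and $J_{\ell\omega}(x)=\int_0^xJ_\omega\,d\Phi(\ell)$. The $J_\omega$ are linearly independent over the ring of finite sums $\sum Pe^\chi$, where $P$ and $\chi$ are real polynomials.*

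**Proof.** Normalize the exponents by $\chi(0)=0$. The operator $d/dx-\chi'$ lowers the degree of the coefficient of $e^\chi$, and acts injectively on the coefficient of every other exponential. In particular, distinct exponentials are independent over the polynomials.

Suppose $\sum_\omega f_\omega J_\omega=0$ is a nontrivial relation whose greatest word length $d$ is as small as possible. Then $d\ge1$. Applying $d/dx-\chi'$ gives another relation, in which the coefficients of words of length $d$ are $f_\omega'-\chi'f_\omega$. By repeating this and then dividing by one exponential, we can make these coefficients constants $c_\omega$, not all zero.

One more differentiation gives a relation with shorter words, which must be trivial. Hence, for each $\omega$ of length $d-1$,

$$f_\omega'+\sum_\ell c_{\ell\omega}\,\ell'\phi(\ell)=0.$$

The functions $\ell^2$ are distinct modulo constants. If $P\phi(\ell)$ is the corresponding part of $f_\omega$, then $P'-\ell\ell'P=-c_{\ell\omega}\ell'$. Comparing degrees gives $P=0$ and $c_{\ell\omega}=0$, a contradiction. $\square$

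**Proof of Theorem 3.** Differentiating a normal orthant probability with respect to its mean gives

$$dP_{j,I}=\sum_{l\notin I}P_{j,I\cup\{l\}}\,d\Phi(\ell_{j,I,l}).$$

A constant $\ell$ contributes nothing, and $d\Phi(-\ell)=-d\Phi(\ell)$. Integrating repeatedly along a line $u=x\theta$ yields $P_{j,I}(x\theta)=\sum_\omega\rho_{j,I}(\omega)J_\omega(x)$, with the letters restricted to that line. Therefore

$$T(x\theta)=\sum_\omega\Big\{\sum_nH_{n,\omega}(x\theta)\,n(x\theta)\Big\}J_\omega(x).\tag{A.9}$$

If all $v^\tau H_{n,\omega}$ vanish, then $v^\tau T=0$.

Conversely, suppose $v^\tau T=0$ almost everywhere, and hence everywhere by continuity. Outside finitely many proper algebraic sets of $\theta$, three things hold on the line $u=x\theta$. The letters that occur are nonconstant and distinct up to sign. The ratio of any two distinct densities $n$ is nonconstant. Every nonzero $v^\tau H_{n,\omega}$ remains nonzero.

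For such $\theta$, Lemma A.2 shows that $v$ is orthogonal to each expression in braces in (A.9). Independence of the exponentials then gives $v^\tau H_{n,\omega}=0$ for all $n$ and $\omega$. By (3.2), this proves the description of $\mathcal R$.

Finally, if the densities are distinct, each sum (3.4) has one term. Since $P_{j,I}(0)>0$, the empty word shows that $\mathcal R$ contains all values of every $e_{j,I}$. These values span $\sum_j\mathcal V_j$. The proof of Corollary 1 used (C1)–(C4) only through the equality $\mathcal R=\sum_j\mathcal V_j$, so its conclusions follow. $\square$
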